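# Maximizing the Probability of Winning a Blotto Game: Approximation Schemes with Slack in the Budget or in the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Colonel Blotto* game, two players split $n$ and $m$ troops over $k$ weighted battlefields, and each battlefield goes to the side that sends more. When the game models an election, a player wants to maximize the probability of collecting a target weight $u$. The known approximation schemes for this objective relax the target and compete only with strategies of constant support. We give two schemes that compete with the optimal probability $p^*$ over *all* mixed strategies, for arbitrary weights and budgets.

Our main result concerns the continuous game and keeps the target exact. In randomized time $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input length, we find a strategy that uses $(1+\epsilon)n$ troops and reaches $u$ with probability at least $p^*-\epsilon$ against every allocation of $m$ troops. The strategy is uniform over $\mathrm{poly}(1/\epsilon)\cdot\max\{n/m,m/n\}$ allocations, whatever the number of battlefields and their weights. Unless $\ln(n/m)$ lies in an exceptional set of measure at most $\epsilon$, the extra troops are not needed.

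For the discrete game we keep both the budget and the probability exact. For fixed $\epsilon$, in time polynomial in $n$, $m$ and the input length, we find a strategy that reaches $u-\epsilon W$ with probability at least $p^*$, where $W$ is the total weight. Both results extend to every efficiently computable, nondecreasing, $[0,1]$-valued function of the weight won.

## 1 Introduction

Borel's *Colonel Blotto* game [9] is a basic model of competition under a budget. Two players simultaneously distribute troops over weighted battlefields, and each collects the weight of the battlefields on which he outnumbers the other. The standard example is the U.S. presidential election, where the battlefields are states, the weights are electoral votes, and the troops are campaign resources.

Maximizing the *expected* weight is now well understood algorithmically. The discrete game can be solved exactly in time polynomial in the numbers of troops and battlefields [1, 6], and approximately with polylogarithmic dependence on the number of troops [3]. For the continuous game, Perchet *et al.* [16] handle a broad range of parameters, and Bichler and Ghosh [7] give an FPTAS for all common weights and budgets. Heterogeneous resources and additional players have also been studied [8, 10]. The algorithms for the classical game exploit the fact that the expected weight depends only on the distribution of troops on each separate battlefield.

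A candidate, however, needs 270 electoral votes, and the probability of getting them depends on the whole joint distribution. Behnezhad *et al.* [4] formalized this objective. They call a strategy $(u,p)$-maximin if it collects weight at least $u$ with probability at least $p$ against every opponent. They solved a special case of the continuous game exactly and gave constant- and logarithmic-factor approximations more generally.

Later, Behnezhad *et al.* [5] considered strategies supported on a constant number $c$ of allocations. If such a strategy is $(u,p)$-maximin, they find one that is $((1-\epsilon)u,p)$-maximin in polynomial time, subject to a condition on the budgets in the continuous case. They also conjectured that solving the unrestricted game exactly is complete for exponential time.

Their work leads to two questions.

1. Can one compete with the best *unrestricted* strategy, and how many allocations does that take? The best strategy of constant support comes with no guarantee relative to this benchmark.
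2. Can the target be kept exact? Take weights $(K,K,1)$ with $K\ge1/\epsilon$, the majority target $u=K+1$, and $n>m$. Sending every troop to the first battlefield is $((1-\epsilon)u,1)$-maximin, yet it loses the election with certainty.

We answer both questions for the continuous game, at the cost of an $\epsilon$ fraction of extra troops and an additive $\epsilon$ in the probability. In particular, for comparable budgets, constantly many slightly more expensive allocations do almost as well as the best mixed strategy, under any weighted voting rule. For the discrete game we compete with the unrestricted optimum with no extra troops and no loss in probability, giving up an $\epsilon$ fraction of the total weight in the target. To our knowledge, these are the first approximation schemes for the winning probability that have the unrestricted optimum as their benchmark.

## 2 Preliminaries

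For nonnegative vectors, $|\mathbf x|$ is the sum of the entries and $\mathbf x\vee\mathbf y$ is the coordinatewise maximum.

**The Colonel Blotto game.** An instance $\mathcal B(n,m,\mathbf w)$ has positive budgets $n,m$ and positive integer weights $w_1,\dots,w_k$ with sum $W$. Player 1 chooses an *allocation* $\mathbf x\ge0$ with $|\mathbf x|\le n$, and player 2 chooses $\mathbf y\ge0$ with $|\mathbf y|\le m$. We call the entries *bids*. Budgets and bids are integers in the *discrete* game. In the *continuous* game, budgets are rational and bids are real. As in [5], ties go to player 2, so the *score* of player 1 is
$$s(\mathbf x,\mathbf y)=\sum_{i:\,x_i>y_i}w_i .$$
The score is nondecreasing in $\mathbf x$, nonincreasing in $\mathbf y$, and unchanged when both are multiplied by the same positive number. We write $L$ for the input length, with all numbers in binary. Algorithms may sample from explicitly given rational distributions.

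**The objective.** An *objective* is a nondecreasing function $g:\{0,\dots,W\}\to[0,1]$ whose values are rational and computable in polynomial time. We extend it to $\mathbb R$ by rounding the argument down and clipping it to $[0,W]$. A mixed strategy $X$ *secures* $p$ if $\mathbb E\,g(s(X,\mathbf y))\ge p$ for every allocation $\mathbf y$ of player 2.

Let $V(n,m)$ be the supremum of what player 1 can secure. If player 2 has a mixed strategy $Y$ with $\mathbb E\,g(s(\mathbf x,Y))\le p$ for every allocation $\mathbf x$ of player 1, then $V(n,m)\le p$.

When $g$ is the indicator of $s\ge u$ for an integer $u\in[1,W]$, securing $p$ means being $(u,p)$-maximin, and $V(n,m)=p^*$. The choice $g(s)=s/W$ gives the expected weight.

**Probabilistic tools.** A sum $Z$ of independent variables in $[0,a]$ has variance at most $a\,\mathbb EZ$. By Chebyshev's inequality,
$$\Pr\big[\,|Z-\mathbb EZ|\ge t\,\big]\le a\,\mathbb EZ/t^2. \tag{1}$$

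**Fact 2.1.** *Let $\sigma_1,\dots,\sigma_c$ be independent uniform signs.*

1. *Let $Z_1,\dots,Z_c$ be i.i.d. and independent of the signs, and let $\mathcal F$ be a finite family of $[0,1]$-valued functions. Put $D=\max_{\psi\in\mathcal F}\big(\mathbb E\psi(Z_1)-\frac1c\sum_t\psi(Z_t)\big)$. Then, for every $\delta>0$,*
$$\mathbb ED\le\frac2c\,\mathbb E\max_{\psi\in\mathcal F}\sum_t\sigma_t\psi(Z_t)\qquad\text{and}\qquad\Pr[D>\mathbb ED+\delta]\le e^{-2c\delta^2}.$$
2. *If $A\subset\mathbb R^c$ is finite and $\phi_1,\dots,\phi_c$ are $K$-Lipschitz, then $\mathbb E\max_{\mathbf a\in A}\sum_t\sigma_t\phi_t(a_t)\le K\,\mathbb E\max_{\mathbf a\in A}\sum_t\sigma_ta_t$.*
3. *$\mathbb E\max_{j\le c}(\sigma_1+\dots+\sigma_j)^2\le4c$.*

Parts 1 and 2 are symmetrization, McDiarmid's inequality and the contraction lemma [18, Chapter 26]. Part 3 is Doob's maximal inequality.

## 3 Our Results & Techniques

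**Continuous Colonel Blotto.** Our main theorem is a resource augmentation result in the sense of [12].

> **Theorem 5.1** (stated informally). *In the continuous game, for any weights, budgets and target $u$, a $(u,p^*-\epsilon)$-maximin strategy with $(1+\epsilon)n$ troops can be found in randomized time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$. Its support has size $O(\epsilon^{-14}\max\{n/m,m/n\})$.*

There are two main obstacles. First, a battlefield of tiny weight can decide the outcome, so we cannot afford errors proportional to $u$ or $W$. Second, if one budget is $R$ times the other, the poorer player can choose among $\Omega(R)$ places to attack, and $R$ need not be constant.

We let the *head* consist of the $R\cdot\mathrm{poly}(1/\epsilon)$ heaviest battlefields and call the rest the *tail*. This split resembles the heavy-light decomposition of [5] and the analysis of threshold functions in [17], but it depends only on ranks. We cap all weights at the smallest head weight, and let $U$ be the capped total divided by $R$. This is the scale on which we measure errors. It can be exponentially smaller than $W$.

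The central step is an *exchange lemma*, a two-player version of the sprinkling argument from random graphs. Suppose that each player scatters an $\epsilon$ fraction of extra troops at random. Then, for any two allocations, the score when only the first player adds his troops most likely exceeds the score when only the second does by $\mathrm{poly}(\epsilon)\cdot U$. This gap is much larger than any tail weight, so it pays for all rounding errors on the tail. By scale invariance, the extra troops of both players can be charged to player 1.

Once such errors are allowed, the game reduces to a matrix of constant size. Head bids are permuted at random within blocks, which we make uniform by the linear grouping of [11]. Tail bids are independent and proportional to the weights, as in [19]. Against such a strategy, the expected tail score depends only on the opponent's distribution of bid-to-weight ratios, a fact that [7] also uses for the expected weight.

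Finally, we reduce the support by sampling. The classical argument [2, 15] takes a union bound over all responses, so its sample size grows with $k$. For additive payoffs, [8] avoids this dependence by treating each battlefield separately. We use the exchange lemma to gain a margin above the target, and then apply a margin bound in the style of [14].

**Discrete Colonel Blotto.** Our second theorem relaxes only the target.

> **Theorem 6.1** (stated informally). *In the discrete game, a $(u-\epsilon W,p^*)$-maximin strategy with $n$ troops can be found in time $(n+m+k)^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$.*

When $u$ is at least a constant fraction of $W$, as in a majority election, this gives a $((1-\epsilon)u,p^*)$-maximin strategy. For such targets, it replaces the logarithmic factor of [4] by an approximation scheme and removes the support restriction from the benchmark of [5]. No probability is lost because our rounding bounds the loss in score against *every* opposing allocation.

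**Further results.** For most budget ratios, Theorem 5.1 needs no extra troops (Corollary 7.1). It carries over to the discrete game with $k$ further troops (Corollary 7.2). For the poorer player, its support size has the optimal dependence on the budget ratio (Observation 7.3). We do not obtain a scheme that keeps both the budget and the target exact on every instance.

### 3.1 Paper Outline

Section 4 proves the exchange lemma. Section 5 treats the continuous game. Section 6, which is independent of those two sections, treats the discrete game. Section 7 contains the further results.

## 4 Trading Troops for Weight

We call the poorer player the *attacker* and the richer one the *defender*, with nominal budgets $1$ and $R\ge1$. Until Section 5.4, $\mathbf x$ is the attacker's allocation, $\mathbf y$ is the defender's, and $s(\mathbf x,\mathbf y)$ is the attacker's score, with ties going to the defender.

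Let $\delta\le10^{-4}$ be the reciprocal of an integer. Define
$$b=\max\{1,\lfloor\delta R\rfloor\},\qquad h=\lceil R\delta^{-10}/b\rceil,\qquad N=hb .$$
Since $\delta R/2\le b\le R$, we have
$$R\delta^{-10}\le N\le2R\delta^{-10},\qquad h\le4\delta^{-11}. \tag{2}$$

In this section, the weights are positive rationals $w_1\ge\dots\ge w_k$ and $k>N$. The first $N$ battlefields form the *head*, which we divide into $h$ consecutive *blocks* of size $b$. The others form the *tail* $T$, whose total weight is $W_T$. Put
$$d_i=\min\{w_i,w_N\},\qquad U=\frac1R\sum_{i=1}^kd_i,\qquad\Delta=\delta^3U .$$
On the tail, $d_i=w_i$. Since $RU=Nw_N+W_T$, we get
$$d_i\le\delta^{10}U\ \text{ for all }i,\qquad W_T\le RU. \tag{3}$$

**Lemma 4.1 (Exchange lemma).** *There are finitely supported, efficiently samplable random allocations $\xi,\zeta$ with $|\xi|\le\delta$ and $|\zeta|\le\delta R$ such that, for all $\mathbf x,\mathbf y$ with $|\mathbf x|\le2$ and $|\mathbf y|\le2R$,*
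$$\Pr\big[s(\mathbf x\vee\xi,\mathbf y)\ge s(\mathbf x,\mathbf y\vee\zeta)+2\Delta\big]\ge1-\delta .$$

*Proof.* Let $z_i=8d_i/U$, so that $z_i\le8\delta^{10}$ and $\sum_iz_i=8R$. Set $\xi_i=z_i$ with probability $\delta/(16R)$ and $\zeta_i=z_i$ with probability $\delta/16$. Set them to zero otherwise, and make all choices independently.

The expected totals are $\delta/2$ and $\delta R/2$. By (1), each total exceeds twice its expectation with probability at most $16\delta^9$. If it does, we replace that vector by zero.

Let $G=\{i:x_i<z_i\text{ and }y_i<z_i\}$. Every $i\notin G$ has $d_i\le U(x_i+y_i)/8$. Hence
$$\sum_{i\in G}d_i\ge RU-\frac U8(2+2R)\ge\frac{RU}2 .$$
Let $Z$ be the sum of $d_i$ over those $i\in G$ for which $\xi_i=\zeta_i=z_i$ before any replacement. Then $\mathbb EZ\ge\delta^2U/512\ge4\Delta$. By (1) and (3),
$$\Pr[Z<2\Delta]\le4\delta^{10}U/\mathbb EZ\le\delta^7 .$$

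Suppose that $Z\ge2\Delta$ and neither vector was replaced. This has probability at least $1-\delta$. Every battlefield that $\mathbf x$ wins against $\mathbf y\vee\zeta$ is also won by $\mathbf x\vee\xi$ against $\mathbf y$. Every battlefield counted in $Z$ is lost in the first contest, because $x_i<\zeta_i$, and won in the second, because $\xi_i>y_i$. As $w_i\ge d_i$, the two scores differ by at least $Z$. ∎

## 5 Continuous Colonel Blotto

**Theorem 5.1.** *There is a randomized algorithm that, given a continuous instance $\mathcal B(n,m,\mathbf w)$, an objective $g$ and $\epsilon\in(0,1)$, runs in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$ and outputs a list of $O(\epsilon^{-14}\max\{n/m,m/n\})$ allocations, each with at most $(1+\epsilon)n$ troops. With probability at least $1-\epsilon$, the uniform distribution on the list secures $V(n,m)-\epsilon$ against $m$ troops.*

We derive the theorem from a statement about both players, in which $g$ is the attacker's objective.

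**Lemma 5.2.** *Given integer weights, $g$, $R$ and $\delta$, one can compute in time $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(L)$ a number $v$ and random lists $\mathbf x^1,\dots,\mathbf x^c$ and $\mathbf y^1,\dots,\mathbf y^c$, where $c\le\lceil R\delta^{-14}\rceil$, $|\mathbf x^t|\le1+9\delta$ and $|\mathbf y^t|\le(1+9\delta)R$. With probability at least $1-2\delta$,*
$$\frac1c\sum_tg(s(\mathbf x^t,\mathbf y))\ge v-4\delta\quad\text{for all }\mathbf y\text{ with }|\mathbf y|\le(1-3\delta)R,$$
$$\frac1c\sum_tg(s(\mathbf x,\mathbf y^t))\le v+4\delta\quad\text{for all }\mathbf x\text{ with }|\mathbf x|\le1-3\delta .$$

**Overview of the algorithm.** We first solve a matrix game of constant size, which gives strategies that are accurate up to $\Delta$ in the score. The exchange lemma turns this error into a surplus of $\Delta$. We then spend the surplus on reducing the support.

### 5.1 A Game of Constant Size

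**Step 1: Preparing the weights.** If $R\ge k$, the defender can bid $1$ everywhere, and Lemma 5.2 holds with $v=g(0)$ and $c=1$. So assume $R<k$, which gives $N\le k\cdot\mathrm{poly}(1/\delta)$. Add $N$ dummy battlefields of weight $1/(2N)$. They change no payoff, since $g$ rounds its argument down, and bids on them are discarded at the end. After sorting, we are in the setting of Section 4.

**Observation 5.3.** *It suffices to prove Lemma 5.2 in this setting for weights that are constant on each block, with the stronger bound $|\mathbf y^t|\le(1+8\delta)R$.*

*Proof.* If $b=1$, there is nothing to prove. Otherwise $b\le\delta R$. Lower each head weight to the minimum of its block, let $\bar s$ be the resulting score, and compute the lists for $\bar s$. The attacker's list remains valid because $s\ge\bar s$.

For $\mathbf y$ in the defender's list, define $\mathbf y^*$ as follows. It bids $1$ throughout block 1, uses block $j$ of $\mathbf y$ on block $j+1$ for each $j<h$, and agrees with $\mathbf y$ on the tail. Then $|\mathbf y^*|\le|\mathbf y|+\delta R$.

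Given $\mathbf x$ with $|\mathbf x|\le1$, let $\mathbf x^*$ use block $j+1$ of $\mathbf x$ on block $j$ for $j<h$, bid zero on block $h$, and agree with $\mathbf x$ on the tail. Then $|\mathbf x^*|\le|\mathbf x|$. Against $\mathbf y^*$, the allocation $\mathbf x$ wins nothing in block 1. Every original weight in block $j+1$ is at most the minimum of block $j$. Hence $s(\mathbf x,\mathbf y^*)\le\bar s(\mathbf x^*,\mathbf y)$, and the shifted list is valid. ∎

From now on, weights are constant on blocks.

**Step 2: Plans.** Let $e_i=R/N$ on the head and $e_i=w_i/U$ on the tail. By (3), $\sum_ie_i\le2R$. The *price* of a bid on battlefield $i$ is the bid divided by $e_i$. For any allocation $\mathbf x$ and any $\pi>0$,
$$\text{the tail battlefields on which }\mathbf x\text{ has price at least }\pi\text{ weigh at most }|\mathbf x|U/\pi. \tag{4}$$

Consider the sequence $\delta,\ \delta(1+\delta),\ \delta(1+\delta)^2,\dots$. Let $\Gamma_H$ consist of its terms up to and including the first that is at least $N/R$. Define $\Gamma_T$ in the same way with $\delta^{-4}$ in place of $N/R$. Each grid has at most $\delta^{-2}$ elements. A head bid with price in $\Gamma_H$ is at most $2$, and a tail bid with price in $\Gamma_T$ is at most $2\delta^6$. Let $\eta=\delta^{12}$ and $\ell=\lceil\eta b\rceil$.

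**Definition 5.4.** An *attack plan* consists of

- a multiset of $b$ prices from $\{0\}\cup\Gamma_H$ for each block, and
- nonnegative multiples $a_\pi$ of $\eta U$, for $\pi\in\Gamma_T$, with $\sum_\pi a_\pi\le W_T$.

A *defense plan* consists of

- a nonincreasing sequence of $b$ prices from $\Gamma_H$ for each block, constant on consecutive *runs* of length $\ell$ (the last run may be shorter), and
- a distribution $F$ on $\Gamma_T$ whose probabilities are multiples of $\eta$.

To *execute* a plan, we arrange the prices of each block in a uniformly random order and draw a price for each tail battlefield, all independently. The attacker draws $\pi$ with probability $a_\pi/W_T$, and zero with the remaining probability. The defender draws from $F$. We require the expected number of troops in an execution to be at most $1+\delta$ for an attack plan and at most $(1+5\delta)R$ for a defense plan.

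For an attack plan $A$ and a defense plan $D$, let $H$ be the random score on the head when both are executed. Define
$$\mu(A,D)=\sum_{\pi\in\Gamma_T}a_\pi\Pr_{\pi'\sim F}[\pi'<\pi],\qquad M(A,D)=\mathbb E\,g\big(H+\mu(A,D)\big).$$
Thus $M$ treats the head exactly and replaces the tail score by its mean. An attack plan spends $\sum_\pi a_\pi\pi/U$ on the tail in expectation, so
$$\sum_\pi a_\pi\le2U/\delta. \tag{5}$$

**Claim 5.5.** *There are $2^{\mathrm{poly}(1/\delta)}$ plans, and $M$ can be computed in time $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(L)$.*

*Proof.* A positive head bid of an attack plan is at least $\delta R/N$, so by (2) there are at most $4\delta^{-11}$ of them. Each is described by a block and a price. By (5), each $a_\pi$ has $\mathrm{poly}(1/\delta)$ possible values. A defense plan has at most $h/\eta$ runs, and each probability in $F$ has at most $1/\eta+1$ possible values. This gives the count.

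To find the law of $H$, fix the defender's order and enumerate the assignments of the attacker's positive bids to runs of their blocks. Each assignment determines $H$. Its probability is that of a sequence of draws without replacement, which is a product of at most $4\delta^{-11}$ explicit fractions. ∎

**Step 3: Rounding allocations to plans.** The next lemma shows that a strategy built from plans only has to be tested against plans.

**Lemma 5.6.**

*(a) For every $\mathbf y$ with $|\mathbf y|\le R$, there is a defense plan $D$ such that every attack plan $A$, with execution $X$, satisfies $\mathbb E\,g(s(X,\mathbf y)+\Delta)\ge M(A,D)-\delta/2$.*

*(b) For every $\mathbf x$ with $|\mathbf x|\le1$, there is an attack plan $A$ such that every defense plan $D$, with execution $Y$, satisfies $\mathbb E\,g(s(\mathbf x,Y)-\Delta)\le M(A,D)+\delta/2$.*

*Proof.* (a) We build $D$ in three stages.

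1. Replace each price of $\mathbf y$ by the smallest element of the relevant grid that is at least as large, or by the top of that grid if there is none. A price $\pi$ becomes at most $\delta+(1+\delta)\pi$. The total is therefore at most $(1+3\delta)R$.
2. In each block, list the prices in nonincreasing order and raise each run to its first entry. An entry in position $j\ge\ell$ becomes at most the old entry in position $j-\ell+1$. So the block total grows by at most $2(\ell-1)\le2\eta b$. Over all blocks this is at most $2\eta N\le\delta R$.
3. Let $F_0$ be the law of the rounded price of a tail battlefield chosen with probability proportional to its weight. Drawing every tail price from $F_0$ preserves the expected total. Obtain $F$ by rounding the cumulative distribution function of $F_0$ down to multiples of $\eta$. The mean price grows by at most $2\eta\delta^{-4}\le\delta$, which costs at most $\delta W_T/U\le\delta R$.

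Thus $D$ is a defense plan. In stages 1 and 2, any grid price that beats a new price also beats the old one. This includes prices lowered to the top of the grid, which no grid price beats.

The head score of $X$ against $\mathbf y$ is therefore at least its head score against the modified bids. The latter has the law of $H$, because $X$ is uniformly permuted within blocks of equal weight.

The expected tail score of $X$ against $\mathbf y$ is $\sum_\pi a_\pi q_\pi$, where $q_\pi$ is the fraction of tail weight on which $\mathbf y$ has price below $\pi$. We have
$$q_\pi\ge\Pr_{\pi'\sim F_0}[\pi'<\pi]\ge\Pr_{\pi'\sim F}[\pi'<\pi].$$
So this expectation is at least $\mu(A,D)$, and by (5) it is at most $2U/\delta$. By (1) and (3), the tail score falls below $\mu(A,D)-\Delta$ with probability at most
$$\frac{\delta^{10}U\cdot2U/\delta}{\Delta^2}=2\delta^3 .$$
Since $g$ is nondecreasing with values in $[0,1]$, part (a) follows.

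(b) Set to zero all prices of $\mathbf x$ that are at most $\delta$, and all tail prices above the top of $\Gamma_T$. Round the other prices up to the relevant grid. This is possible on the head, where prices are at most $N/R$. The total is now at most $1+\delta$. Let $A$ have the resulting head multisets, and let $a_\pi$ be the tail weight at price $\pi$, rounded down to a multiple of $\eta U$. This is an attack plan.

All prices of $Y$ are at least $\delta$, so the low prices that we removed never win. Hence the head score of $\mathbf x$ against $Y$ is at most that of the rounded bids, which has the law of $H$.

By (4), the high tail prices that we removed account for weight at most $\delta^4U$. Rounding the $a_\pi$ discards weight at most $|\Gamma_T|\eta U\le\delta^{10}U$. So the expected tail score of $\mathbf x$ against $Y$ is at most $\mu(A,D)+\Delta/2$. By (4) it is also at most $U/\delta$. By (1), the tail score exceeds $\mu(A,D)+\Delta$ with probability at most $4\delta^3$. This proves (b). ∎

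### 5.2 Restoring the Target

Solve the matrix game $M$ by linear programming, and let $v$ be its value. Each player draws a plan from his optimal mixture and executes it.

Only the tail total of an execution is random, and tail bids are at most $2\delta^6$. By (1), the total exceeds its expectation by more than $\delta$ for the attacker, or by more than $\delta R$ for the defender, with probability at most $4\delta^4$. In that event we use the zero allocation instead.

Call the resulting strategies $X_0$ and $Y_0$. They satisfy $|X_0|\le1+2\delta$ and $|Y_0|\le(1+6\delta)R$. Averaging Lemma 5.6 over the optimal mixtures gives
$$\begin{aligned}\mathbb E\,g(s(X_0,\mathbf y)+\Delta)&\ge v-\delta&&\text{whenever }|\mathbf y|\le R,\\ \mathbb E\,g(s(\mathbf x,Y_0)-\Delta)&\le v+\delta&&\text{whenever }|\mathbf x|\le1.\end{aligned} \tag{6}$$

Let $\mathbf f$ bid zero on the head and have price $\delta$ on the tail, so that $|\mathbf f|\le\delta R$. Draw $\xi,\zeta$ from Lemma 4.1, independently of $X_0,Y_0$, and set
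$$X_1=X_0\vee\xi,\qquad Y_1=Y_0\vee\zeta\vee\mathbf f .$$
These strategies have finite support, with $|X_1|\le1+3\delta$ and $|Y_1|\le(1+8\delta)R$. For them, the shift by $\Delta$ in (6) changes sign.

**Lemma 5.7.** *If $|\mathbf y|\le(1-\delta)R$, then $\mathbb E\,g(s(X_1,\mathbf y)-\Delta)\ge v-2\delta$. If $|\mathbf x|\le1-\delta$, then $\mathbb E\,g(s(\mathbf x,Y_1)+\Delta)\le v+2\delta$.*

*Proof.* Apply Lemma 4.1 conditionally on $X_0$. With probability at least $1-\delta$,
$$s(X_1,\mathbf y)-\Delta\ge s(X_0,\mathbf y\vee\zeta)+\Delta .$$
The allocation $\mathbf y\vee\zeta$ has total at most $R$ and is independent of $X_0$, so (6) gives the first claim. Likewise, with probability at least $1-\delta$,
$$s(\mathbf x,Y_1)+\Delta\le s(\mathbf x,Y_0\vee\zeta)+\Delta\le s(\mathbf x\vee\xi,Y_0)-\Delta .$$
Since $|\mathbf x\vee\xi|\le1$ and $\xi$ is independent of $Y_0$, (6) gives the second claim. ∎

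### 5.3 Reducing the Support

Let $c=\lceil R\delta^{-14}\rceil$. The lists consist of independent samples $\mathbf x^1,\dots,\mathbf x^c$ of $X_1$ and $\mathbf y^1,\dots,\mathbf y^c$ of $Y_1$. We test them against the following responses:

- $\mathcal Y$ is the set of all $\mathbf y\ge\mathbf f$ with $|\mathbf y|\le R$ whose head bids are multiples of $\delta R/N$.
- $\mathcal X$ is the set of all $\mathbf x$ with $|\mathbf x|\le1$ whose head bids are multiples of $\delta/N$.

**Lemma 5.8.** *Let $\phi:\mathbb R\to[0,1]$ be $(1/\Delta)$-Lipschitz. Each of the following holds with probability at least $1-\delta$:*

*(a) $\frac1c\sum_t\phi(s(\mathbf x^t,\mathbf y))\ge\mathbb E\,\phi(s(X_1,\mathbf y))-2\delta$ for all $\mathbf y\in\mathcal Y$;*

*(b) $\frac1c\sum_t\phi(s(\mathbf x,\mathbf y^t))\ge\mathbb E\,\phi(s(\mathbf x,Y_1))-2\delta$ for all $\mathbf x\in\mathcal X$.*

*Proof.* In either case, fix the head bids of the response. The responses with this head induce finitely many score functions on the finite support of the sampled strategy. Let $D$ be the largest amount, over these responses, by which the expectation exceeds the sample average.

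Write the score of sample $t$ as $H_t+S_t$, where $H_t$ is the head score and $S_t$ is the tail score. Only $S_t$ varies with the response. Parts 1 and 2 of Fact 2.1, with $\phi_t(a)=\phi(H_t+a)$, give
$$\mathbb ED\le\frac2{c\Delta}\,\mathbb E\max\sum_t\sigma_tS_t ,$$
where the maximum is over responses. We claim that, for every fixed sample,
$$\mathbb E_\sigma\max\sum_t\sigma_tS_t\le2U\sqrt{2Rc/\delta}. \tag{7}$$

*Case (a).* For $i\in T$, let $c_i$ be the number of samples with $x^t_i>f_i$, and put
$$Z_i=\max_{z\ge f_i}\Big|\sum_t\sigma_t\mathbf 1[x_i^t>z]\Big| .$$
The sets $\{t:x_i^t>z\}$ for $z\ge f_i$ are nested and have at most $c_i$ elements. Part 3 of Fact 2.1 therefore gives $\mathbb EZ_i\le2\sqrt{c_i}$. Applying (4) to each sample gives $\sum_{i\in T}w_ic_i\le2cU/\delta$. By Cauchy–Schwarz and (3), the left side of (7) is at most
$$\sum_{i\in T}2w_i\sqrt{c_i}\le2\sqrt{RU}\,\sqrt{2cU/\delta},$$
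as required.

*Case (b).* Put $Z_i=\max_z|\sum_t\sigma_t\mathbf 1[z>y_i^t]|$, so that $\mathbb EZ_i^2\le4c$ for the same reason. Since $\mathbf y^t\ge\mathbf f$, a response $\mathbf x$ can win only those tail battlefields where $x_i>f_i$. By (4), they weigh at most $U/\delta$. By Cauchy–Schwarz,
$$\sum_t\sigma_tS_t\le\sum_{i\in T:\,x_i>f_i}w_iZ_i\le\sqrt{U/\delta}\,\Big(\sum_{i\in T}w_iZ_i^2\Big)^{1/2}.$$
The right side does not depend on $\mathbf x$. By Jensen's inequality and (3), its expectation is at most $\sqrt{U/\delta}\sqrt{4cRU}$. This proves (7).

It follows that $\mathbb ED\le4\delta^{-3}\sqrt{2R/(\delta c)}\le\delta$. By part 1 of Fact 2.1,
$$\Pr[D>2\delta]\le\exp(-2R\delta^{-12}).$$
The head of a response is described by $N$ nonnegative integers with sum at most $N/\delta$. By (2), the number of heads is at most $2^{N+N/\delta}\le\exp(4R\delta^{-11})$. A union bound finishes the proof. ∎

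*Proof of Lemma 5.2.* Let $\phi_-(s)=\frac1\Delta\int_{s-\Delta}^sg(z)\,dz$ and $\phi_+(s)=\phi_-(s+\Delta)$. Both functions are $(1/\Delta)$-Lipschitz, and
$$g(s-\Delta)\le\phi_-(s)\le g(s)\le\phi_+(s)\le g(s+\Delta).$$
With probability at least $1-2\delta$, Lemma 5.8(a) holds for $\phi_-$ and Lemma 5.8(b) holds for $1-\phi_+$. Assume that both do.

Given $\mathbf y$ with $|\mathbf y|\le(1-3\delta)R$, round its head bids up to multiples of $\delta R/N$ and take the maximum with $\mathbf f$. The result $\mathbf y'$ lies in $\mathcal Y$ and has total at most $(1-\delta)R$. By Lemma 5.7,
$$\frac1c\sum_tg(s(\mathbf x^t,\mathbf y))\ge\frac1c\sum_t\phi_-(s(\mathbf x^t,\mathbf y'))\ge\mathbb E\,g(s(X_1,\mathbf y')-\Delta)-2\delta\ge v-4\delta .$$

Given $\mathbf x$ with $|\mathbf x|\le1-3\delta$, round its head bids up to multiples of $\delta/N$. The result $\mathbf x'$ lies in $\mathcal X$ and has total at most $1-\delta$. So
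$$\frac1c\sum_tg(s(\mathbf x,\mathbf y^t))\le\frac1c\sum_t\phi_+(s(\mathbf x',\mathbf y^t))\le\mathbb E\,g(s(\mathbf x',Y_1)+\Delta)+2\delta\le v+4\delta .$$

The totals of the lists meet the requirement of Observation 5.3. The running time follows from Claim 5.5, because $N$ and $c$ are at most $k\cdot\mathrm{poly}(1/\delta)$. ∎

### 5.4 Charging the Slack to One Player

*Proof of Theorem 5.1.* Let $1/\delta=\max\{10^4,\lceil30/\epsilon\rceil\}$ and $\rho=(1+9\delta)/(1-3\delta)$. Then $\rho^2+\delta\le1+\epsilon$. In both cases below, we assume that the conclusion of Lemma 5.2 holds, which has probability at least $1-\epsilon$.

*Case 1: $\rho n\le m$.* Apply Lemma 5.2 with player 1 as the attacker and $R=m/(\rho n)$.

Multiply the defender's list by $n/(1-3\delta)$. It then uses at most $m$ troops and holds every allocation of $n$ troops to $v+4\delta$. Thus $V(n,m)\le v+4\delta$.

Multiply the attacker's list by $\rho n/(1-3\delta)$ and output it. It uses at most $\rho^2n$ troops and secures $v-4\delta\ge V(n,m)-8\delta$ against $m$ troops.

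*Case 2: $\rho n>m$.* Apply Lemma 5.2 with player 2 as the attacker, $R=\rho n/m$, and the objective defined on integers by $g'(s)=1-g(W-s)$.

Multiply the attacker's list by $m/(1+9\delta)$. It then uses at most $m$ troops and obtains expected $g'$-payoff at least $v-4\delta$ against $n$ troops. In the original game, ties go to player 2, which only helps this list. Thus $V(n,m)\le1-v+4\delta$.

Multiply the defender's list by $m/(1-3\delta)$, add $\delta n/k$ to each of its $k$ bids so that ties become wins, and output it. It uses at most $(\rho^2+\delta)n$ troops and secures $1-v-4\delta\ge V(n,m)-8\delta$ against $m$ troops.

In both cases, $8\delta\le\epsilon$ and $R\le2\max\{n/m,m/n\}$. ∎

## 6 Discrete Colonel Blotto

We return to players 1 and 2. In this section, all bids are integers and $V(n,m)$ is the value of the discrete game.

**Theorem 6.1.** *Given a discrete instance $\mathcal B(n,m,\mathbf w)$, an objective $g$ and $\epsilon\in(0,1)$, one can deterministically construct, in time $(n+m+k)^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$, a sampler for a strategy $X$ with $|X|\le n$ such that*
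$$\mathbb E\,g(s(X,\mathbf y)+\epsilon W)\ge V(n,m)\quad\text{for every allocation }\mathbf y\text{ of player 2}.$$
*In particular, for the threshold objective with target $u$, the strategy is $(u-\epsilon W,p^*)$-maximin.*

**Overview of the algorithm.** We round the weights into logarithmically many classes and use only constantly many patterns in each class, as [5] does for its guesses in the continuous game. This leaves polynomially many allocations. We permute them at random within classes and solve the resulting matrix game exactly. Let $1/\delta=\lceil8/\epsilon\rceil$.

**Step 1: Rounding the weights.** Round each weight down to an integer multiple of $\delta W/k$. Then keep only the leading $\lceil\log_2(1/\delta)\rceil+1$ binary digits of that integer, setting the others to zero. Call the new weights $\bar w_i$ and the new score $\bar s$. Each operation loses at most $\delta W$ in total, so
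$$s-2\delta W\le\bar s\le s. \tag{8}$$

Battlefields with the same rounded weight form a *class*. There are $O(\delta^{-1}\log(k/\delta))$ classes. A *shuffle* is a permutation of the battlefields that preserves each class. Battlefield $i$ is *heavy* if $\bar w_i>\delta W$ and *light* if $0<\bar w_i\le\delta W$. At most $1/\delta$ battlefields are heavy.

**Step 2: Polynomially many allocations.**

**Lemma 6.2.** *For every integer budget $B\ge1$, one can construct in time $(B+k)^{\mathrm{poly}(1/\delta)}\mathrm{poly}(L)$ a family $\mathcal F_B$ of $(B+k)^{\mathrm{poly}(1/\delta)}$ integer allocations, each of total at most $B$, with the following property. For every integer allocation $\mathbf x$ with $|\mathbf x|\le B$, some shuffle $\mathbf x'$ of a member of $\mathcal F_B$ satisfies*
$$\sum_{i:\,x'_i<x_i}\bar w_i\le3\delta W .$$

*Proof.* Keep the heavy bids of $\mathbf x$, and bid zero wherever $\bar w_i=0$. Let $B'$ be the total of $\mathbf x$ on light battlefields, and put $\theta=\delta B'/W$. We give each light battlefield a *level* $j\in\{0,\dots,\delta^{-2}\}$ and bid $\lfloor j\theta\bar w_i\rfloor$ there. If $B'=0$, all levels are zero. Otherwise we proceed in three stages.

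1. Sort the light battlefields by nonincreasing $x_i/\bar w_i$. Give level zero to the shortest prefix of weight at least $\delta W$, or to all of them if there is no such prefix. This affects weight at most $2\delta W$. If a light battlefield remains, the prefix has at least a $\delta$ fraction of the light weight and the highest ratios. It therefore held at least $\delta B'$ troops. Moreover, every remaining ratio is at most $B'/(\delta W)$.
2. Give each remaining light battlefield the level $\lceil x_i/(\theta\bar w_i)\rceil\le\delta^{-2}$. Since $x_i$ is an integer, the new bid lies between $x_i$ and $x_i+\theta\bar w_i$. The total increase is at most $\theta W=\delta B'$, which stage 1 has freed.
3. In a light class of size $\kappa$, round the number of battlefields at each positive level down to a multiple of $\lceil\delta^3\kappa\rceil$, and move the excess to level zero. This affects at most $\delta^{-2}\cdot\delta^3\kappa=\delta\kappa$ battlefields of the class. Over all classes, their weight is at most $\delta W$.

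The resulting $\mathbf x'$ has total at most $B$ and satisfies the required inequality. Up to a shuffle, it is determined by the heavy bids, by $B'$, and by the level counts. The first two have at most $(B+1)^{1/\delta+1}$ joint possibilities. Each class has at most $(\delta^{-3}+1)^{\delta^{-2}}$ possible count vectors, which gives $(k/\delta)^{\mathrm{poly}(1/\delta)}$ over all classes. Let $\mathcal F_B$ contain one allocation for each description that respects the class sizes and the budget. ∎

**Step 3: Solving the restricted game.** Let $\psi$ be a uniformly random shuffle, and define
$$M(\mathbf x,\mathbf y)=\mathbb E\,g\big(\bar s(\psi\mathbf x,\mathbf y)+5\delta W\big).$$
This quantity is unchanged if either argument is shuffled, or if $\psi$ is applied to $\mathbf y$ instead of $\mathbf x$.

**Claim 6.3.** *$M(\mathbf x,\mathbf y)$ can be computed exactly in time $\mathrm{poly}(L,1/\delta)$.*

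*Proof.* This is the classical computation with rook numbers [13]. Consider a class of size $\kappa$. Sort player 1's bids in it in nondecreasing order, and suppose that the $i$th beats $\ell_i$ of player 2's bids in the class. Let $Q(i,j)$ count the ways to match $j$ of the first $i$ bids to distinct opposing bids that they beat. The sets of beaten bids are nested, so
$$Q(i,j)=Q(i-1,j)+(\ell_i-j+1)\,Q(i-1,j-1),$$
with $Q(i,0)=1$ and $Q(0,j)=0$ for $j>0$.

If $Z$ is the number of wins in the class, then $\mathbb E\binom Zj=Q(\kappa,j)(\kappa-j)!/\kappa!$. These equations, for $0\le j\le\kappa$, form a triangular system for the law of $Z$. Different classes are independent, and $\bar s$ is one of at most $k/\delta+1$ multiples of $\delta W/k$. So its law can be found by convolution. ∎

*Proof of Theorem 6.1.* Solve the matrix game $M$ on $\mathcal F_n\times\mathcal F_m$, and let $v$ be its value. Let $X$ and $Y$ be obtained by drawing from the two optimal mixtures and applying a uniformly random shuffle.

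We first show that $V(n,m)\le v$. Take any allocation $\mathbf x$ of player 1, and let $\mathbf x'$ be given by Lemma 6.2. Wherever $x'_i\ge x_i$, a win for $\mathbf x$ is also a win for $\mathbf x'$. Together with (8), this gives $s(\mathbf x,\mathbf y)\le\bar s(\mathbf x',\mathbf y)+5\delta W$ for *every* $\mathbf y$. Hence
$$\mathbb E\,g(s(\mathbf x,Y))\le\mathbb E\,g(\bar s(\mathbf x',Y)+5\delta W)\le v,$$
where the last step holds because $\mathbf x'$ is a shuffle of a row of the matrix.

Now take any allocation $\mathbf y$ of player 2, and let $\mathbf y'$ be given by Lemma 6.2. Wherever $y'_i\ge y_i$, a win against $\mathbf y'$ is also a win against $\mathbf y$. So $s(\mathbf x,\mathbf y)\ge\bar s(\mathbf x,\mathbf y')-3\delta W$ for every $\mathbf x$, and
$$\mathbb E\,g(s(X,\mathbf y)+8\delta W)\ge\mathbb E\,g(\bar s(X,\mathbf y')+5\delta W)\ge v\ge V(n,m).$$
Since $8\delta\le\epsilon$, the theorem follows. ∎

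## 7 Further Results

The extra troops in Theorem 5.1 matter only where the value rises steeply with the budget, and a bounded monotone function rises steeply only on a small set.

**Corollary 7.1.** *Fix weights, an objective and $\epsilon\in(0,1)$. There is a set $E\subset\mathbb R$ of Lebesgue measure at most $\epsilon$ with the following property. In the continuous game, whenever $\ln(n/m)\notin E$, one can find a strategy that uses only $n$ troops, has support size $\mathrm{poly}(1/\epsilon)\max\{n/m,m/n\}$, and secures $V(n,m)-\epsilon$. The algorithm takes time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$ and succeeds with probability at least $1-\epsilon$.*

*Proof.* By scale invariance, $V(n,m)=\Phi(\ln(n/m))$ for a nondecreasing $\Phi:\mathbb R\to[0,1]$. Let $\epsilon'=\epsilon^2/2$ and $\theta=\ln(1+\epsilon')$. Since $\int_{\mathbb R}(\Phi(t)-\Phi(t-\theta))\,dt\le\theta$, the set
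$$E=\{t:\Phi(t)-\Phi(t-\theta)>\epsilon/2\}$$
has measure at most $2\theta/\epsilon\le\epsilon$. Apply Theorem 5.1 with accuracy $\epsilon'$ and budget $n/(1+\epsilon')$. For $t=\ln(n/m)\notin E$, the output secures $\Phi(t-\theta)-\epsilon'\ge\Phi(t)-\epsilon$. ∎

The set $E$ depends on the weights and the objective, and the corollary does not exclude that equal budgets are exceptional.

**Corollary 7.2.** *Theorem 5.1 holds for the discrete game if the output may use $(1+\epsilon)n+k$ troops. For $n\ge k/\epsilon$, this is at most $(1+2\epsilon)n$.*

*Proof.* An integer bid beats $y_i$ exactly when it beats $\lfloor y_i\rfloor$. So a discrete strategy secures as much against real allocations as against integer ones, and the discrete value is at most the continuous value. Apply Theorem 5.1 and round every bid up. ∎

**Observation 7.3.** *For all $m\ge n$ and $\epsilon<1/2$, there is an instance in which every strategy that uses $(1+\epsilon)n$ troops and secures $V(n,m)-\epsilon$ has support size greater than $m/((1+\epsilon)n)$.*

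*Proof.* Take $2\lceil m/n\rceil$ battlefields of weight one and the target $u=1$. Player 2 can bid at least $n$ on at most half of them. So sending all troops to a uniformly random battlefield secures $1/2$. On the other hand, as noted in [5], player 2 can answer a strategy with the coordinatewise maximum of its support, provided that he can afford it. With support size at most $m/((1+\epsilon)n)$ he can, and player 1 then wins nothing. ∎
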